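\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp Trade-offs between Queries, Rounds and Accuracy\\ for Joint Alignment with a Faulty Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $n$ labels in $\Z_k$, up to a common shift, from queries for pairwise differences. An answer is right with probability $1/k+\delta$ and is otherwise a uniformly random wrong value. Larsen, Mitzenmacher and Tsourakakis found the non-adaptive query complexity of exact recovery up to a constant factor for $k\le n^{o(1)}$, and asked about adaptive algorithms and approximate recovery. We determine the query complexity up to a factor $1+o(1)$, jointly as a function of the number $r$ of rounds and the fraction $\eps$ of errors, whenever the $r$-fold logarithm of $1/\eps$ tends to infinity. The result allows any $k$, and any $\delta\le1/4$ for which the answer is $o(n^2/\ln^2 n)$. For example, if $\delta$ and $r$ are fixed and $k$ is polynomial in $n$, exact recovery takes $(1+o(1))\,n\ln^{(r)}n/(2\ln\frac1{1-\delta})$ queries. Our algorithm is deterministic. For $k\le n^{o(1)}$ it runs in linear time down to $\delta=n^{-1/2+c}$, for any constant $c>0$.
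\end{abstract}

\section{Introduction}

Joint alignment is the task of placing many objects, such as images of one scene, in a common frame when only unreliable pairwise comparisons are available. We use the model of \cite{CC,LMT}. A set $V$ of $n$ nodes carries an unknown labeling $g:V\to\Z_k$. A query for the pair $u,v$ returns
\[
\tilde f(u,v)=g(u)-g(v)+\eta_{uv}\pmod k,
\]
where $\eta_{vu}=-\eta_{uv}$. The noise is independent across pairs, and repeating a query gives the same answer. For a known bias $0<\delta\le1/4$,
\[
\Pr[\eta_{uv}=0]=p:=\frac1k+\delta,\qquad \Pr[\eta_{uv}=a]=q:=\frac1k-\frac{\delta}{k-1}\quad(a\ne0).
\]
An \emph{$r$-round} algorithm submits $r$ batches of queries, each of which may depend on the earlier answers. Thus $r=1$ means non-adaptive. An algorithm \emph{$\eps$-recovers} $g$ if its output differs from some shift of $g$ at fewer than $\eps n$ nodes. Thus $\eps=1/n$ means exact recovery. We ask how many queries are needed for given $r$ and $\eps$.

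\spara{Related Work.} The starting point is the theorem of Larsen, Mitzenmacher and Tsourakakis \cite{LMT}. For $k\le n^{o(1)}$ and $\delta$ above roughly $n^{-1/4}$, they show that non-adaptive exact recovery takes $\Theta(n\log n\,(\frac1{k\delta^2}+\frac1\delta))$ queries and time.

More is known when the queries form a binomial random graph. Chen and Cand\`es \cite{CC} obtain the leading constant for fixed $k$ and small bias. For $k=2$ see \cite{ABBS,HWX}, and for a recent analysis of a semidefinite relaxation see Cifuentes and Li \cite{CL}. Chen, Suh and Goldsmith \cite{CSG} allow growing $k$ and give bounds for maximum likelihood that are tight up to constants for polynomial $k$. Gao and Zhang \cite{GZ} find the optimal misclassification rate in a Gaussian version of the problem. In these works the algorithm does not choose its queries.

Adaptivity has been studied for clustering, which coincides with our problem when $k=2$. Xia and Huang \cite{XH} prove an adaptive $\Omega(n\log n/\delta^2)$ lower bound. Yun and Prouti\`ere \cite{YP} find the optimal error exponent of adaptive sampling in block models with a fixed number of clusters. Iterated logarithms occur in the round complexity of other noisy problems \cite{GS,AAAK}.

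\spara{Our Results.} Write $\KL$ for relative entropy, $\kl(x\|\rho)$ for its value on two Bernoulli laws, and $\ln^{(r)}$ for the $r$-fold logarithm. Put
\begin{gather*}
K=\ln k,\qquad B=\ln(1/\eps),\qquad A=\ln^{(r)}(1/\eps),\\
C=\kl(p\|1/k),\qquad J(x)=\KL\big((x,x,1-2x)\,\|\,(p,q,1-p-q)\big).
\end{gather*}
The parameters $k\ge2$, $\delta$, $r$ and $\eps\ge1/n$ may depend on $n$ in any way, and \emph{we assume throughout that $A\to\infty$}. Define
\begin{align}
d_1&=\max_{0\le x\le\min\{p,1/2\}}\ \min\Big\{\frac{B}{\kl(x\|p)},\ \frac{B+K}{J(x)}\Big\},\label{eq:d1}\\
d_r&=\min_{q<y<x<p}\ \max\Big\{\frac{A}{\kl(x\|p)},\ \frac{K}{\kl(y\|q)},\ \frac{B}{(x-y)\ln(p/q)}\Big\}\qquad(r\ge2).\label{eq:dr}
\end{align}
We prove that the query complexity of $\eps$-recovery in $r$ rounds is
\[
\boxed{\ (1+o(1))\,n\tau_r,\qquad\text{where}\quad \tau_r=\max\{K/C,\ d_r/2\}.\ }
\]
The first term counts information: a label holds $K$ nats and an answer at most $C$. In the second, $d_r$ is the number of queries that a typical node must take part in, and each query serves two nodes.

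The lower bound (Theorem~\ref{thm:lower}) needs no further assumption. The upper bound (Theorem~\ref{thm:upper}) holds whenever $n\tau_r=o(n^2/\ln^2n)$. For non-adaptive exact recovery, $n\tau_1=o(n^2)$ is enough. Three special cases show what the formula contains. Let
\[
I=-\ln\big(1-(\sqrt p-\sqrt q)^2\big),\qquad D=(p-q)\ln(p/q).
\]

\begin{corollary}\label{cor}
Fix $a,c>0$. The following query complexities hold up to a factor $1+o(1)$. In each case, any fixed factor above $1$ is attained in time linear in the number of queries.
\begin{enumerate}
\item[(i)] Let $k\le n^{o(1)}$ and $\delta\ge n^{-1/2+c}$. Exact recovery takes $\frac{n\ln n}{2I}$ non-adaptive queries and $\frac{n\ln n}{2D}$ fully adaptive queries. Two rounds attain the latter if $\ln k=o(\ln n/\ln\ln n)$.
\item[(ii)] Let $k=\lceil n^a\rceil$, and fix $\delta$ and $r$. Exact recovery in $r$ rounds takes $n\ln^{(r)}n/(2\ln\frac1{1-\delta})$ queries.
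\item[(iii)] In the range of (i), let $k\to\infty$, $k\delta\to0$ and $\eps=k^{-a}$. In units of $\frac{n\ln k}{k\delta^2}$, non-adaptive $\eps$-recovery costs $\max\{2,(1+\sqrt a)^2\}$ for $a\le1$ and $2(1+a)$ for $a\ge1$. With any number $r\ge2$ of rounds it costs $\max\{2,(1+\sqrt{1+2a})^2/4\}$.
\end{enumerate}
\end{corollary}

Part (i) covers the whole range of \cite{LMT}. For fixed $k$ its constants are the ones that \cite{CC,YP} would suggest. The new behavior appears when $k$ grows. In (ii), every additional round applies one more logarithm. In (iii), error $k^{-(3-2\sqrt2)}$ costs no more than the information bound, and a second round improves this to $k^{-(4-2\sqrt2)}$.

Several ingredients are borrowed. Voting against a seed set comes from \cite{LMT}. Passing labels along a chain and then refining them comes from Chen, Kamath, Suh and Tse \cite{CKST}, and retrying only unverified nodes is used in \cite{XH}. Formulas \eqref{eq:d1} and \eqref{eq:dr} are analogues of Gallager's error exponent \cite{Gal} and Forney's exponent for decoding with erasures \cite{For}. The main work is to make almost every query count in full for both of its ends, although neither label is known, and to show that no $r$-round strategy does better.

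\section{Proposed Method}

\subsection{Preliminaries}\label{sec:prelim}

Statements are for large $n$, and \emph{whp} means with probability $1-o(1)$. The letter $\gamma$ denotes a constant in $(0,1/2)$, on which implied constants may depend. We write
\[
\tau=\tau_r,\qquad \Delta=p-q\in[\delta,2\delta],\qquad \theta=p/q,\qquad H=\Delta^2/p,\qquad A_i=\ln^{(i)}(1/\eps).
\]
So $A_0=1/\eps$, $A_1=B$, $A_r=A$ and $r\le B$. Also $p\le3/4$ and $1/2k\le q\le1/k$. We use the Chernoff bound $e^{-m\kl(x\|\rho)}$ for either tail of $\Bin(m,\rho)$, and the inequality $\kl(x\|\rho)\ge(\rho-x)^2/2\rho$ for $x\le\rho$.

The three lemmas below are proved in Section~\ref{sec:conc}. Let $\phi(t)=t+(1-t)\ln(1-t)$. On $[0,1]$ this function increases continuously from $0$ to $1$, and $\phi(t)\le t$.

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item[(a)] For distributions $P,R$ on a finite set and $t\in(0,1]$, we have $\KL(tR+(1-t)P\|P)\ge\phi(t)\KL(R\|P)$. In particular, $\kl(q+t\Delta\|q)\ge\phi(t)C$.
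\item[(b)] Both $C$ and $D$ are $\Theta(\delta\ln(1+k\delta))$, and $H\le D\le(1+\ln\theta)H=O(KH)$.
\item[(c)] $B/I\le d_1\le(B+K)/I$, and $d_r\ge\max\{A/4H,\,B/D\}$ for $r\ge2$. For every $r$,
\[
\tau=\Theta\Big(\frac{B+K}{D}+\frac AH\Big).
\]
In particular $\tau C=\Omega(B+K)$ and $\tau\Delta\ge\tau H=\Omega(A)\to\infty$.
\end{enumerate}
\end{lemma}

\emph{Clean votes} for a label $\ell$ are independent copies of $\ell+\eta_{uv}$. In the next two lemmas the true label is $0$, and $N_a$ is the number of votes equal to $a$.

\begin{lemma}[Enough votes]\label{lem:enough}
For every $\gamma$ there is a constant $\sigma\in(0,1)$ with the following property. For $m\ge2(1+\gamma)\tau$ clean votes there are numbers $y,M\ge0$ such that the leads $Y_a=N_a-\max\{ym,\max_{a'\ne a}N_{a'}\}$ satisfy
\[
\Pr[Y_0\le M+2\sigma\Delta m]\le e^{-(1+\sigma)A},\qquad
\Pr[\exists a\ne0:\ Y_a\ge M-2\sigma\Delta m]\le e^{-(1+\sigma)B}.
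\]
\end{lemma}

\begin{lemma}[Too few votes]\label{lem:few}
Let $W_j$ be the value of $\sum_{a\ne0}\theta^{N_a-N_0}$ after $j$ clean votes, and let $m=\lfloor(1-\gamma)d_r\rfloor$. There is a constant $\sigma\in(0,1)$ such that:
\begin{enumerate}
\item[(a)] If $r=1$, then $\E\min\{W_j,1\}\ge\eps^{1-\sigma}$ for all $j\le m$.
\item[(b)] If $r\ge2$, then $\Pr[\min_{j\le m}W_j\ge\eps^{1-\sigma}]\ge e^{-(1-\sigma)A}$. If also $A=o(d_rH)$, this probability is $1-o(1)$.
\end{enumerate}
\end{lemma}

\subsection{Upper bound - Proposed Algorithm}

A query between a node and a known seed node helps only one end, which can waste a factor of two. We therefore arrange the nodes in chains of blocks, and attach only the ends of each chain to the seed. Provisional labels travel along a chain once in each direction. A node then takes its final vote from both neighboring blocks. Nodes may abstain at every stage, and later rounds deal only with those that did.

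A \emph{reference} node $u$ with estimated label $\hat g(u)$ casts the vote $\hat g(u)+\tilde f(v,u)$ for $v$. We use two rules on $m$ votes. Each abstains if it finds no label.
\begin{itemize}
\item The \emph{$\beta$-threshold vote}, for $0<\beta\le1/10$, returns $a$ if $a$ is the only label with at least $(p-2\beta\Delta)m$ votes.
\item The \emph{margin vote} returns $a$ if $Y_a>M$, with $Y_a$ and $M$ as in Lemma~\ref{lem:enough}.
\end{itemize}
It is convenient to generate the noise in two steps. A pair is \emph{faithful} with probability $\Delta$, and then its noise is $0$. Otherwise its noise is uniform on $\Z_k$.

\begin{lemma}[Votes]\label{lem:votes}
Suppose the estimates at $m$ references are independent of the pairs joining them to $v$. Condition on these estimates, and let $w$ of them be wrong. Then the votes arise from clean votes for $g(v)$ by altering $Z\sim\Bin(w,\Delta)$ of them. Moreover:
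\begin{enumerate}
\item[(a)] Apart from the event $Z>\beta\Delta m$, the $\beta$-threshold vote returns a wrong label with probability at most $ke^{-\phi(1-3\beta)mC}$. It fails to return $g(v)$ with probability at most this quantity plus $e^{-\beta^2mH/2}$.
\item[(b)] Let $m\ge2(1+\gamma)\tau$. Apart from the event $Z>\sigma\Delta m$, the margin vote returns a wrong label with probability at most $e^{-(1+\sigma)B}$. It fails to return $g(v)$ with probability at most $e^{-(1+\sigma)A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vote on an unfaithful pair is uniform, whatever the estimate at the reference. So replacing the votes on faithful pairs by $g(v)$ produces clean votes. This changes only faithful pairs with a wrong reference.

For (a), a wrong label can reach the threshold only if its clean count is at least $(q+(1-3\beta)\Delta)m$. The true label can miss it only if its clean count is below $(p-\beta\Delta)m$. Apply the Chernoff bound and Lemma~\ref{lem:est}(a). For (b), altering one vote changes each lead by at most $2$, so Lemma~\ref{lem:enough} applies.
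\end{proof}

Next we label the seed. Let
\[
s=\frac KC+\frac{\ln n}{H},\qquad s'=\frac{K\ln n}{\delta^2}.
\]
Lemma~\ref{lem:est} and $H\ge\delta^2$ give $\tau=O(s)$ and $s=O(s')$. We measure time on a unit-cost machine whose cells hold a real number or a label, and in which labels can be used as addresses. Numerical parameters are given. Both voting rules then take $O(m)$ time.

\begin{lemma}[Learning the seed]\label{lem:seed}
Let $S\subseteq V$ have size $O(s)$. If $s=o(n)$, a deterministic non-adaptive algorithm finds $g$ on $S$, up to a common shift, whp with $O(s^2)$ queries. If $s'=o(n)$, this can be done with $O(s'^2)$ queries in time $O(s'^2K\ln n)$.
\end{lemma}

\begin{proof}
Take a set $T$ disjoint from $S$, of size $m\ge c_0s$ for a large constant $c_0$. It suffices to label $T$ up to a shift with at most $m/20$ errors, using only pairs inside $T$. Indeed, each node of $S$ can then take a $\frac1{10}$-threshold vote from $T$. Here $\Pr[Z>\Delta m/10]\le e^{-\Delta m/60}$, so by Lemma~\ref{lem:votes} each vote fails with probability at most $n^{-2}$. We query all pairs in $T$ and use one of two methods.

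\emph{Exhaustive search.} Let $m=\lceil c_0s\rceil$, and output a labeling of $T$ that agrees with the most answers. With probability $1-2^me^{-\Omega(\Delta m^2)}=1-o(1)$, every cut of $T$ with both sides of size at least $m/20$ is crossed by at least $\Delta m^2/50$ faithful pairs. Suppose that $g'-g$ takes no value $19m/20$ times. Its level sets can be grouped into such a cut, so $g'$ contradicts at least $\Delta m^2/50$ faithful pairs, while $g$ contradicts none.

Given the set of faithful pairs, the number of other pairs that agree with a fixed labeling is $\Bin(N,1/k)$, with the same $N\le m^2$ for all labelings. By Bennett's inequality, it deviates from its mean by $u=\Delta m^2/100$ or more with probability at most
\[
2\exp\big(-\tfrac u2\ln(1+uk/m^2)\big)=e^{-\Omega(m^2C)}.
\]
Since $mC\ge c_0K$, we can take a union bound over the $k^m$ labelings. So whp every such $g'$ agrees with fewer answers than $g$.

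\emph{Power iteration.} Let $m=\Theta(s')$ with $m\ge c_0s$. We apply Singer's eigenvector method \cite{Sin} at each power of two $j<k$, and combine the results as in Kitaev's phase estimation \cite{Kit}. Let $F$ be the Hermitian matrix with $F_{uv}=e^{2\pi\mathrm ij\tilde f(u,v)/k}$ and diagonal entries $\Delta$. Then $\E F=\Delta zz^*$, where $z_u=e^{2\pi\mathrm ijg(u)/k}$.

The entries of $F-\E F$ above the diagonal are independent, centered and bounded. So $\|F-\E F\|=O(\sqrt m)$ with probability $1-O(e^{-m})$ \cite[Section 4.4]{Ver}, and whp this holds for all $j$. As $\Delta^2m\to\infty$, the top eigenvalue of $F$ is $\lambda\sim\Delta m$ and the others are $o(\lambda)$. Let $\xi$ be the top eigenvector with $\|\xi\|^2=m$ and $z^*\xi\ge0$. The Davis--Kahan theorem gives $\|\xi-z\|^2=O(\Delta^{-2})$.

Call $u$ \emph{bad} if $|\xi_u-z_u|>1/100$ for some $j$. There are $O(K/\Delta^2)=o(m)$ bad nodes. Conjugating $F$ by $\operatorname{diag}(z)$ shows that badness depends only on the noise, whose law is invariant under permutations of $T$. Hence a fixed node $v$ is whp not bad. With $L=\lceil\ln m\rceil$, we have $m\lambda^{-L}(F^Le_v)_u=\xi_u\bar\xi_v+o(1)$ for all $u$. So, for $u$ not bad and $\alpha=(g(u)-g(v))/k$, the argument of $(F^Le_v)_u$ gives $j\alpha\bmod1$ to within $1/100$.

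If $\alpha\bmod1$ is known to within $1/(100j)$, the estimate of $2j\alpha$ determines it to within $1/(200j)$, because the candidates are $1/(2j)$ apart. The last $j$ is at least $k/2$, so rounding gives $g(u)-g(v)$. The computation consists of $O(K\ln n)$ matrix-vector products.
\end{proof}

We can now specify the algorithm. Let $\sigma$ be as in Lemma~\ref{lem:enough}. Fix a constant $0<\beta\le\min\{\sigma,1/10\}$ with $(1+\gamma)\phi(1-3\beta)\ge1+\gamma/2$. For a large constant $c_1$, let
\[
h=\lceil(1+\gamma)\tau\rceil,\quad b=\lceil(1+\gamma)h\rceil,\quad \ell=\lceil1/\gamma\rceil,\quad m_i=\lceil c_1(\tau+A_{r-i+1}/H)\rceil\quad(2\le i\le r).
\]
The seed has size $\max\{2h,m_2,\dots,m_r\}=O(s)$. Whenever a pair is needed again, its stored answer is used.

\begin{algorithm}[h]
\caption{Joint alignment in $r$ rounds}\label{alg}
\begin{algorithmic}[1]
\STATE Fix the seed $S$. Split $V\setminus S$ into chains of $\ell$ blocks of $b$ nodes each, with fewer than $\ell b$ nodes left over. Call the leftover nodes and those in the two end blocks of a chain \emph{outer}.
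\STATE In round $1$, make the queries of Lemma~\ref{lem:seed}, query all pairs between consecutive blocks of each chain, and query each outer node against $2h$ seed nodes. Label $S$.
\STATE \emph{Forward pass.} In each chain, give the nodes forward labels block by block, using $\beta$-threshold votes from $h$ references. The first block uses seed nodes. A later block uses the first $h$ nodes of the previous block that have forward labels, and abstains if there are fewer.
\STATE \emph{Backward pass.} Compute backward labels in the same way, starting from the last block.
\STATE Give each node outside $S$ its final label by a margin vote from $2h$ references. An outer node uses the seed. Any other node uses $h$ forward labels from the previous block and $h$ backward labels from the next block, and abstains if these are not available.
\STATE In round $i=2,\dots,r$, each node without a final label takes a $\frac1{10}$-threshold vote from $m_i$ fixed seed nodes. Stop if these rounds would use more than $\gamma n\tau$ votes in total.
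\STATE Label any remaining nodes arbitrarily.
\end{algorithmic}
\end{algorithm}

We analyze the version of Algorithm~\ref{alg} that is handed the true labels of $S$. The voting rules commute with shifts. So whenever Lemma~\ref{lem:seed} succeeds, the real algorithm makes the same decisions up to a shift. In particular, we never condition on the seed computation.

\begin{lemma}[First round]\label{lem:first}
After round $1$, each node has no final label with probability at most $2e^{-(1+\sigma)A}$, and a wrong one with probability at most $2e^{-(1+\sigma)B}$.
\end{lemma}

\begin{proof}
For outer nodes this is Lemma~\ref{lem:votes}(b). For the others, consider the forward pass and put $\mu=e^{-\gamma\tau C/8}=e^{-\Omega(B)}$. Call a block \emph{safe} if it has at most $w=\max\{\beta\Delta h,\mu b\}$ wrong forward labels, and \emph{full} if it has at least $h$ forward labels. The seed counts as safe and full.

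Condition on the labels of a safe block. The nodes of the next block then act independently. For each of them,
\begin{equation}\label{eq:Z}
\Pr[Z>\beta\Delta h]\le\big(e\mu b/\beta h\big)^{\beta\Delta h}=\mu^{\omega(1)}.
\end{equation}
Indeed, the event is impossible if $w=\beta\Delta h$, and otherwise we use the binomial bound $\Pr[X\ge z]\le(e\,\E X/z)^z$ and $\Delta h\to\infty$. Since $K\le\tau C$, we also have $ke^{-\phi(1-3\beta)hC}\le\mu^4$. By Lemma~\ref{lem:votes}(a), each node gets a wrong forward label with probability at most $\mu^2$. The next block is therefore unsafe with probability at most
\[
(e\mu^2b/w)^w\le(e\mu)^{\beta\Delta h}=e^{-\omega(B)}.
\]
If the safe block is also full, each node of the next block abstains with probability $o(1)$, because $hH\to\infty$. That block then fails to be full with probability at most $2^b\,o(1)^{b-h}=e^{-\omega(h)}=e^{-\omega(A)}$.

Chains have constant length and $A\le B$. So any given block is unsafe with probability $e^{-\omega(B)}$, and not full with probability $e^{-\omega(A)}$. The same holds in the backward pass.

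Now let $v$ lie in an inner block. The forward labels of the previous block and the backward labels of the next block use no pair that touches $v$'s block. Hence Lemma~\ref{lem:votes}(b) applies with $m=2h$. If both neighboring blocks are safe, \eqref{eq:Z} gives $Z\le2\beta\Delta h\le\sigma\Delta m$ except with probability $e^{-\omega(B)}$. A neighboring block that is not full only makes $v$ abstain. Both bounds follow.
\end{proof}

It remains to account for the later rounds, ignoring the stopping rule for the moment. For large $c_1$, the vote prescribed for a node in round $i$ is wrong with probability at most $\eps^2$, and abstains with probability at most $2e^{-2A_{r-i+1}}$. These bounds are unconditional, and a node can be unlabeled after round $i$ only if that vote abstains. Together with Lemma~\ref{lem:first}, this shows that a node is unlabeled after round $i$ with probability at most $2A_{r-i}^{-1-\sigma}$, for $1\le i\le r$.

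Since $m_{i+1}=O(\tau A_{r-i})$ and $A_{j-1}\ge2A_j$, the expected number of votes in the later rounds is
\[
O\Big(n\tau\sum_{j=1}^{r-1}A_j^{-\sigma}\Big)=o(n\tau).
\]
So whp the stopping rule is not used. Each node ends up wrong or unlabeled with probability at most $4\eps^{1+\sigma}+r\eps^2=o(\eps)$. By Markov's inequality there are whp fewer than $\eps n$ errors.

Finally, suppose $s^2=o(n\tau)$. As $\tau=O(s)$, this gives $s=o(n)$ and $\ell b=o(n)$. The number of queries is at most
\[
O(s^2)+bn+2h(2n/\ell+\ell b)+\gamma n\tau=(1+O(\gamma))n\tau,
\]
with an absolute constant in $O(\gamma)$. The same count holds with $s'$ in place of $s$ if $s'^2=o(n\tau)$. Apart from labeling the seed, the time is $O(n\tau)$. Rescaling $\gamma$ proves the upper bound.

\begin{theorem}\label{thm:upper}
Fix $\gamma>0$. If $(K/C+\ln n/H)^2=o(n\tau_r)$, a deterministic $r$-round algorithm makes at most $(1+\gamma)n\tau_r$ queries and, for every $g$, $\eps$-recovers $g$ whp. If $(\ln k\ln n)^3/\delta^4=O(n\tau_r)$, there is such an algorithm with running time $O(n\tau_r)$.
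\end{theorem}

By Lemma~\ref{lem:est}(c), $s=O(\tau_r\ln n)$, and $s=\Theta(\tau_1)$ when $\eps=1/n$. This gives the conditions stated in the introduction.

\subsection{Lower bound}

No choice of queries improves on Algorithm~\ref{alg}, even in the leading constant.

\begin{theorem}\label{thm:lower}
Fix $\gamma>0$. A possibly randomized $r$-round algorithm with at most $(1-\gamma)n\tau_r$ queries $\eps$-recovers a uniformly random $g$ with probability $o(1)$. If $r\ge2$ and $A=o(d_rH)$, the same bound holds for algorithms with any number of rounds.
\end{theorem}

After renaming $\gamma$, let $\Alg$ make at most $Q\le(1-2\gamma)n\tau$ queries, where $Q\le\binom n2$. To show that its success probability tends to $0$, we may pass to subsequences of $n$. We do so when splitting into cases.

\spara{Hard Distribution.} Let $g$ be uniform on $\Z_k^V$. By averaging over its coins, we may take $\Alg$ to be deterministic, and we may assume that it never repeats a pair. The noise of each new query is independent of $g$ and of all earlier noise. Given the answers, the posterior probability of a labeling is proportional to $\theta^{x}$, where $x$ is the number of answers it agrees with.

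\spara{The Information Bound.} Suppose $\tau=K/C$. We use the standard strong converse argument from channel coding. Pad $\Alg$ to exactly $Q$ queries. Let $L$ be the sum of $\ln(kp)$ over the correct answers and $\ln(kq)$ over the wrong ones. Given $g$, the observed sequence of answers has probability $k^{-Q}e^L$. The terms of $L$ are independent, so $\E L=QC\le(1-2\gamma)nK$ and
\[
\Var L\le Qp\ln^2\theta=QD^2/H=O(nK^2).
\]
Thus whp $L\le(1-\gamma)nK$. Since $\eps\to0$, each output $\eps$-recovers at most $k^{1+\eps n}\sum_{i\le\eps n}\binom ni=k^{o(n)}$ labelings. Summing over the $k^Q$ answer sequences, the success probability is at most $o(1)+k^{-n}k^{o(n)}e^{(1-\gamma)nK}=o(1)$. This holds for any number of rounds. From now on, $\tau=d_r/2$.

\spara{Local Uncertainty.} Let $N_a(v)$ count the queried pairs with $\eta_{vu}=a$, and put
\[
W(v)=\sum_{a\ne0}\theta^{N_a(v)-N_0(v)},\qquad U=\sum_v\min\{W(v),1\}.
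\]
Then $W(v)$ is the total posterior probability of the labelings that differ from $g$ exactly at $v$, divided by that of $g$. We claim that
\begin{equation}\label{eq:U}
\E[U\cdot\mathbf 1\{\Alg\text{ succeeds}\}]\le3\eps n.
\end{equation}
Fix the answers, and with them the output $\hat g$ and the posterior $\nu$. If a labeling differs from a shift of $\hat g$ at fewer than $n/2$ nodes, that shift is unique, and we call these nodes its \emph{errors}. Sum $\nu(g)W(v)$ over all $g$ with fewer than $\eps n$ errors and all $v$ that are not errors of $g$. This is a sum of terms $\nu(g')$, where $g'$ has fewer than $\eps n+1$ errors and $v$ is one of them. The pair $(g',v)$ determines $g$, so the sum is at most $\eps n+1$. The errors of $g$ add less than $\eps n$ to $U$. As $\eps n\ge1$, \eqref{eq:U} follows. It therefore suffices to show that $U=\omega(\eps n)$ whp.

We need two more facts. First, the noise values at a fixed node, listed in the order queried and extended by fresh samples, are clean votes for $0$. So Lemma~\ref{lem:few} applies to them. Take $m$ and $\sigma$ from that lemma. Since $2Q\le(1-2\gamma)nd_r$, at any time at least $\gamma n$ nodes are in at most $m$ queries.

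Second, condition on $g$ and on everything before some round. Let $X_v\in[0,1]$ depend only on the noise of that round's queries at $v$. Then
\begin{equation}\label{eq:cheb}
\Pr\Big[\sum_vX_v<\tfrac12\sum_v\E X_v\Big]\le\frac{8}{\sum_v\E X_v}.
\end{equation}
To see this, note that two nodes $u,v$ share at most one pair $e$. Their covariance is zero if there is none, and otherwise at most $\frac12(\Var\E[X_u|\eta_e]+\Var\E[X_v|\eta_e])$. By orthogonality, $\sum_{e\ni v}\Var\E[X_v|\eta_e]\le\Var X_v\le\E X_v$. So $\Var\sum_vX_v\le2\sum_v\E X_v$, and Chebyshev's inequality gives \eqref{eq:cheb}.

\spara{Performance of $\Alg$.} If $r=1$, Lemma~\ref{lem:few}(a) gives $\E U\ge\gamma n\eps^{1-\sigma}=\omega(\eps n)$, and \eqref{eq:cheb} finishes the proof.

Let $r\ge2$, and call $v$ \emph{uncertain} if $W(v)\ge\eps^{1-\sigma}$. It suffices that whp at least $n\eps^{o(1)}$ nodes are uncertain at the end.

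Suppose first that $A=o(d_rH)$. By Lemma~\ref{lem:few}(b) and Markov's inequality, whp all but $o(n)$ nodes stay uncertain throughout their first $m$ queries. So $(\gamma-o(1))n$ nodes are uncertain at the end. This argument does not use the number of rounds, so it also proves the last sentence of the theorem.

In the remaining case $d_rH=O(A)$. As $d_rD\ge B$ and $A\le\ln B$, we get $D/H\to\infty$. Lemma~\ref{lem:est}(b) then gives $\theta\to\infty$, so $H\sim p$ and $pd_r=O(A)$. Let $F_i$ be the set of uncertain nodes after round $i$. We show by induction that
\begin{equation}\label{eq:F}
|F_i|\ge n/A_{r-i}^{1-\sigma/2}\qquad(1\le i<r).
\end{equation}
The queries of round $1$ are fixed. So Lemma~\ref{lem:few}(b) gives $\E|F_1|\ge\gamma n/A_{r-1}^{1-\sigma}$, and \eqref{eq:cheb} gives the case $i=1$.

Assume \eqref{eq:F} for $i$. At least half the nodes of $F_i$ are in at most $2d_rA_{r-i}^{1-\sigma/2}$ queries of round $i+1$. If none of the new answers at such a node is correct, $W(v)$ does not decrease and the node stays uncertain. Since $1-p\ge e^{-2p}$ and $pd_r=O(\ln A_{r-i})$, this has probability at least
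\[
\exp\big(-4pd_rA_{r-i}^{1-\sigma/2}\big)=\exp(-o(A_{r-i})),
\]
uniformly in $i$. By \eqref{eq:cheb}, $|F_{i+1}|\ge n\exp(-o(A_{r-i}))=n/A_{r-i-1}^{o(1)}$. This continues the induction, and for $i=r-1$ it gives $|F_r|\ge n\eps^{o(1)}$. We used \eqref{eq:cheb} at most $r\le\ln n$ times, each time with mean at least $\sqrt n$. So the total failure probability is $o(1)$, and Theorem~\ref{thm:lower} is proved.

\subsection{Concentration Inequalities}\label{sec:conc}

We now prove the lemmas of Section~\ref{sec:prelim}, using three published results.

\begin{theorem}\label{thm:tools}
\begin{enumerate}
\item[(a)] \cite{Csi} The empirical distribution of $m$ independent samples from a finite distribution $P$ lies in a closed convex set $\Gamma$ with probability at most $\exp(-m\inf_{R\in\Gamma}\KL(R\|P))$.
\item[(b)] \cite{JP} Multinomial counts are negatively associated. In particular, for any set of them, $\Pr[\forall a:N_a<j]\le\prod_a\Pr[N_a<j]$.
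\item[(c)] \cite{ZS} Let $X\sim\Bin(m,\rho)$ with $0<\rho<1$. For integers $0\le j\le\rho m$, we have $\Pr[X\le j]\ge\Phi(-\sqrt{2m\kl(j/m\|\rho)})$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

For every constant $\zeta>0$, part (c) yields
\begin{align}
\Pr[X\ge\lfloor ym\rfloor]&=\Omega\big(e^{-(1+\zeta)m\kl(y\|\rho)}\big)&&(\rho\le y\le1),\label{eq:up}\\
\Pr[X\le xm]&=\Omega\big(e^{-(1+\zeta)m\kl(x\|\rho)}\big)&&(0\le x\le\rho\le3/4).\label{eq:down}
\end{align}
For \eqref{eq:up}, apply (c) to $m-X$ and use $\Phi(-\sqrt{2E})=\Omega(e^{-E}/(1+E))$. If $\lfloor ym\rfloor<\rho m$, use instead that $X$ has a median of at least $\lfloor\rho m\rfloor$. For \eqref{eq:down}, let $j=\lfloor xm\rfloor$ and $E=m\kl(x\|\rho)$. The same argument gives $\Pr[X\le j+1]=\Omega(e^{-E}/(1+E))$. Moreover $\Pr[X=j+1]/\Pr[X=j]\le4\rho m/(j+1)$. This is at most $8$ if $x\ge\rho/2$, and at most $32E$ otherwise.

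\begin{proof}[Proof of Lemma~\ref{lem:est}]
(a) We may assume that $R$ is supported where $P$ is. Then $\KL(R\|P)=\sum_iP_i\psi(R_i/P_i-1)$, where $\psi(u)=(1+u)\ln(1+u)-u$. For $u\ge-1$, Taylor's formula gives
\[
\psi(tu)=\int_0^1\frac{\max\{t-v,0\}}{1-v}\cdot\frac{(1-v)u^2}{1+vu}\,dv.
\]
Both factors are nonincreasing in $v$, and their integrals are $\phi(t)$ and $\psi(u)$. Chebyshev's integral inequality gives $\psi(tu)\ge\phi(t)\psi(u)$. The special case follows from $\kl(p\|q)\ge C$.

(b) Data processing gives $C\le\kl(p\|q)\le D$. As $\theta\le1+4k\delta$, we have $D\le8\delta\ln(1+k\delta)$. Also $C\ge\psi(k\delta)/k\ge\frac\delta2\ln(1+k\delta)$. Finally, $D/H=\theta\ln\theta/(\theta-1)\in[1,1+\ln\theta]$ and $\theta\le2k$.

(c) Let $x_0=\sqrt{pq}\,e^{I}$, which lies in $[q,\min\{p,1/2\}]$. Direct substitution shows that
\[
J(x)=I+\KL\big((x,x,1-2x)\,\|\,(x_0,x_0,1-2x_0)\big).
\]
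So $J$ is convex, with minimum $I$ at $x_0$. By data processing, $J(x)\ge\max\{\kl(x\|p),\kl(x\|q)\}$. These facts give both bounds on $d_1$, and $I\le2H$ gives $d_1\ge B/2H$. Splitting \eqref{eq:d1} at $x=p-\Delta/2$ gives $d_1\le\max\{8B/H,(B+K)/(\phi(1/2)C)\}$.

For $r\ge2$, the lower bounds follow from $\kl(x\|p)\le\Delta^2/(p(1-p))\le4H$ and $x-y\le\Delta$. Taking $x=p-\Delta/3$ and $y=q+\Delta/3$ gives $d_r=O(A/H+K/C+B/D)$. The order of $\tau$ now follows from (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enough}]
We have $m\ge(1+\gamma)d_r$ and $m\ge2K/C$. Fix $t\in(0,1)$ with $(1+\gamma)\phi(t)\ge(1+\gamma/3)^2$, and let $\sigma=\min\{\gamma/4,(1-t)/16\}$.

\emph{The case $r=1$.} Take $y=0$ and $M=(1-t)\Delta m/2$. Each of the two events in the lemma implies $Y_0\le(1-t)\Delta m$, so we bound the probability of this. Let $d=(1+\gamma/3)d_1$. As $d\kl(0\|p)>d_1I\ge B$, there is $x\in(0,p)$ with $d\kl(x\|p)=B$. We claim that
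\begin{equation}\label{eq:J}
dJ(z)\ge B+K-\ln3\qquad\text{for }\min\{x,1/2\}\le z\le1/2.
\end{equation}
If $x>1/2$, then $k\le3$ and $J(1/2)\ge\kl(1/2\|p)\ge B/d$. If $x\le z\le p$, the first term of \eqref{eq:d1} at $z$ exceeds $d_1$, so the second is at most $d_1$. If $z>p$, then $J(z)\ge J(p)$ by convexity. This proves \eqref{eq:J}.

Let $x_t=tx+(1-t)p$. Lemma~\ref{lem:est}(a) gives $\Pr[N_0<x_tm]\le e^{-(1+\gamma/3)B}$. Suppose instead that $N_0\ge x_tm$ and $Y_0\le(1-t)\Delta m$. Then for some $a\ne0$, the vector $(N_0,N_a,m-N_0-N_a)/m$ lies in the convex set of distributions
\[
\Gamma=\{(R_0,R_1,R_2):\ R_0\ge x_t,\ R_0-R_1\le(1-t)\Delta\}.
\]
We bound $\KL(R\|P)$ from below on $\Gamma$, where $P=(p,q,1-p-q)$. By moving $R$ toward $P$, we may assume that the second constraint is tight. Then $R=t(z,z,1-2z)+(1-t)P$ for some $z\ge x$. The case $z>1/2$ can occur only if $k\ge3$. There the derivative of $\KL(R\|P)$ in $z$ is
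\[
t\ln(R_0/P_0)+t\ln(R_1/P_1)-2t\ln(R_2/P_2)\ge0,
\]
because the first two ratios are at least $1-t$ and the third is at most $1-t$. So we may replace $z$ by $\min\{z,1/2\}$. Lemma~\ref{lem:est}(a) and \eqref{eq:J} now give $m\KL(R\|P)\ge(1+\gamma/3)(B+K-\ln3)$. By Theorem~\ref{thm:tools}(a) and a union bound over $a$, the total probability is at most $10e^{-(1+\gamma/3)B}$.

\emph{The case $r\ge2$.} Let $(x^*,y^*)$ attain \eqref{eq:dr}, and put $x_t=tx^*+(1-t)p$ and $y_t=ty^*+(1-t)q$. By Lemma~\ref{lem:est}(a) and $t\ge\phi(t)$,
\[
m\kl(x_t\|p)\ge(1+\gamma/3)A,\qquad m\kl(y_t\|q)\ge K,\qquad (x_t-y_t)m\ge\frac{B}{\ln\theta}+(1-t)\Delta m.
\]
Choose $y\in(q,y_t]$ with $m\kl(y\|q)=K$, and let $M=B/\ln\theta+(1-t)\Delta m/4$.

If $Y_0\le M+2\sigma\Delta m$, then either $N_0\le x_tm$, or $N_a\ge(y+(1-t)\Delta/2)m$ for some $a\ne0$. The first event has probability at most $e^{-(1+\gamma/3)A}$. The function $u\mapsto\kl(q+u\|q)$ is convex and vanishes at $0$, so it is superadditive for $u\ge0$. The second event therefore has probability at most $k\exp(-K-\phi(\frac{1-t}2)mC)=e^{-\Omega(B)}$. As $A=o(B)$, the first bound of the lemma follows.

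For the second bound, write $y=q+w\Delta$. We check that $w\le1-p$. We have $\phi(w)\le K/(mC)\le1/2<\phi(0.9)$, which suffices if $p\le0.1$. If $p>0.1$, then $k\le10\theta$, so $KH\le H\ln10+D=O(C)$. Hence $\phi(w)=O(1/(mH))\to0$, and $w\le1/4\le1-p$. It follows that $y\le p(1-\Delta)\le p/(1+\Delta)$, which implies
\[
1\le\lambda:=\frac{y(1-q)}{q(1-y)}\le\theta.
\]
This $\lambda$ is the optimal Chernoff parameter, so $\E\lambda^{N_a-ym}=e^{-m\kl(y\|q)}=1/k$ for $a\ne0$.

Exchanging the values $0$ and $a$ in a sequence of votes multiplies its probability by $\theta^{N_a-N_0}$. On the event $Y_0\ge z$ we have $N_a-N_0\le-z+\min\{0,N_a-ym\}$. Therefore
\[
\Pr[Y_a\ge z]=\E\big[\theta^{N_a-N_0}\mathbf 1\{Y_0\ge z\}\big]\le\theta^{-z}\,\E\lambda^{N_a-ym}=\theta^{-z}/k.
\]
Sum over $a$, with $z=M-2\sigma\Delta m\ge B/\ln\theta+2\sigma\Delta m$. The result is at most $e^{-B-2\sigma mD}$, and $mD\ge B$.
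\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Since $q\theta+p/\theta=p+q$, the sequence $W_j$ is a positive martingale. Write $N^*=\max_{a\ne0}N_a$, with counts taken after $m$ votes. Then $W_m\ge\theta^{N^*-N_0}$. Also $\Pr[N^*\ge u\mid N_0=j]$ is nonincreasing in $j$.

(a) Let $x$ attain \eqref{eq:d1}. By the chain rule, $J(x)=\kl(x\|p)+G(x)$, where $G(x)=(1-x)\kl(\frac x{1-x}\|\frac1{k-1})$ is convex and vanishes at $1/k$. The exponents $E_1=m\kl(x\|p)$ and $E_2=mG(x)$ satisfy
\[
E_1\le(1-\gamma)B,\qquad E_1+E_2\le(1-\gamma)(B+K).
\]
Let $j=\lfloor xm\rfloor$ and $\zeta=\gamma/2$, and condition on $N_0=j$. If $j\le m/k$, then $N^*\ge j$ by averaging. Otherwise $k\ge3$, each wrong count is $\Bin(m-j,\frac1{k-1})$, and $mG(j/m)\le E_2$. By \eqref{eq:up} and Theorem~\ref{thm:tools}(b), in both cases $N^*\ge j$ has conditional probability $\Omega(\min\{1,ke^{-(1+\zeta)E_2}\})$. With \eqref{eq:down} we get
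\[
\Pr[W_m\ge1]\ge\Pr[N_0\le j\le N^*]=\Omega\big(e^{-(1+\zeta)E_1}\min\{1,ke^{-(1+\zeta)E_2}\}\big)=\Omega\big(e^{-(1-\gamma/2)B}\big).
\]
The claim follows because $\min\{W_j,1\}$ is a supermartingale.

(b) Let $(x,y)$ attain \eqref{eq:dr}. Its three terms are strictly decreasing functions of the gaps $p-x$, $y-q$ and $x-y$, whose sum is fixed. So all three equal $d_r$. Fix $t\in[3/4,1)$ with $(1-\gamma)/\phi(t)\le1-\gamma/2$, and put
\[
x'=p-(p-x)/t,\qquad y'=q+(y-q)/t\le1,\qquad \kappa=(1/t-1)/2.
\]
Lemma~\ref{lem:est}(a) and $t\ge\phi(t)$ give
\begin{gather}
m\kl(\max\{x',0\}\|p)\le(1-\gamma/2)A,\qquad m\kl(y'\|q)\le(1-\gamma/2)K,\notag\\
(x'-y')m\le(1-\gamma/2)B/\ln\theta-2\kappa\Delta m.\label{eq:gap}
\end{gather}
Since $mH\to\infty$, Chebyshev's inequality shows that any single count is whp within $o(\Delta m)$ of its mean.

We claim that $N^*\ge(y'-\kappa\Delta)m$ whp. It suffices to treat $k\to\infty$ and $k=O(1)$. If $k\to\infty$, then \eqref{eq:up} with $\zeta=\gamma/4$ gives $(k-1)\Pr[N_1\ge\lfloor y'm\rfloor]\to\infty$. Theorem~\ref{thm:tools}(b) and $\Delta m\to\infty$ give the claim. If $k=O(1)$, then $\phi((y-q)/\Delta)\le K/(d_rC)\to0$. So $y'=q+o(\Delta)$, and $N_1$ alone is whp large enough.

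By \eqref{eq:down}, the event $N_0\le\max\{x',0\}m$ has probability $\Omega(e^{-(1-\gamma/4)A})$. Conditioning on it only makes the claim more likely. When both hold, $N_0-N^*\le(1-\gamma/2)B/\ln\theta$, either by \eqref{eq:gap} or because $N_0=0$. Hence
\[
\Pr[W_m\ge\eps^{1-\gamma/2}]=\Omega(e^{-(1-\gamma/4)A}).
\]
If $A=o(d_rH)$, then $(p-x)^2\le2pA/d_r=o(\Delta^2)$. So whp $N_0\le(x'+\kappa\Delta)m$, and \eqref{eq:gap} shows that this probability is $1-o(1)$.

Finally, let $\sigma=\gamma/8$. Apply Markov's inequality to $W_m$ at the first time $j\le m$ with $W_j<\eps^{1-\sigma}$. The probability that such a time exists and yet $W_m\ge\eps^{1-\gamma/2}$ is at most $\eps^{3\gamma/8}=o(e^{-A})$. Both assertions of (b) follow.
\end{proof}

\subsection{Closed Forms}

\begin{proof}[Proof of Corollary~\ref{cor}]
The running time condition of Theorem~\ref{thm:upper} is immediate in (ii). In (i) and (iii) it follows from $\tau=\Omega(1/H)=\Omega(1/k\delta^2)$. It remains to evaluate $\tau_r$.

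(i) Here $K=o(B)$, so Lemma~\ref{lem:est} gives $d_1\sim B/I$ and $K/C=o(d_r)$. Let $r\ge2$ be such that $A\to\infty$ and $A=o(B/K)$. The largest $r$ with $A\ge\frac12\ln(B/K)$ qualifies, and so does $r=2$ if $K=o(\ln n/\ln\ln n)$. Then $A/H=o(B/D)$ by Lemma~\ref{lem:est}(b). Taking $x=p-\gamma\Delta$ and $y=q+\gamma\Delta$ in \eqref{eq:dr}, with $\gamma$ arbitrarily small, gives $d_r\sim B/D$. In particular $A=o(d_rH)$, so the lower bound holds for any number of rounds.

(ii) Here $q\to0$, $p\to\delta$, $\ln\theta=\Theta(B+K)$ and $K/C=O(1)$. For $r\ge2$ and constants $0<y<x<\delta$, the last two terms of \eqref{eq:dr} are $O(1)$. Taking $x$ arbitrarily small gives $d_r\sim A/\kl(0\|\delta)$. For $r=1$, the second term of \eqref{eq:d1} is $O(1)$ when $x$ is bounded away from $0$, because $J(x)\ge\kl(x\|q)$. Together with $d_1\ge B/I$, this gives the same formula.

(iii) Here $C\sim k\delta^2/2$ and $D\sim H\sim2C$. Uniformly for $x=q+w\Delta$ with $0<w<1$,
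\[
\kl(x\|q)\sim w^2C,\qquad\kl(x\|p)\sim(1-w)^2C,\qquad J(x)\sim(w^2+(1-w)^2)C.
\]
Both terms of \eqref{eq:d1} increase for $x\le q$, so only this range of $x$ matters. The limiting maximum is at $w=1/2$ if $a\ge1$, and at $w=1/(1+\sqrt a)$ if $a\le1$. So $Cd_1/K$ tends to $2(1+a)$ and $(1+\sqrt a)^2$, respectively. For $r=2$ we have $A=o(d_2H)$, so further rounds do not help. Equating the terms of \eqref{eq:dr} gives $\sqrt{K/(Cd_2)}+B/(2Cd_2)\to1$, that is, $Cd_2/K\to(1+\sqrt{1+2a})^2/4$.
\end{proof}

\section{Conclusion}

We have found the query complexity of joint alignment, with its leading constant, as a function of the number of rounds and the accuracy. Three questions are left open. The first is the constant when $\ln^{(r)}(1/\eps)$ stays bounded and the last sentence of Theorem~\ref{thm:lower} does not settle it. This includes constant $\eps$, and unlimited rounds with $k\delta$ polynomial in $n$. The second is whether the seed can be labeled efficiently under the weaker hypothesis of Theorem~\ref{thm:upper}. The third is how fast the success probability decays just below the threshold. We prove only that it tends to zero, whereas \cite{LMT} obtain $\exp(-n^{\Omega(1)})$ for non-adaptive algorithms far below it.

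\end{document}
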